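\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{The Ground-State Energy of Gravitating Bosons\\ Within Two Percent for Every Particle Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the ground-state energy $E_N$ of $N$ nonrelativistic bosons in $\R^3$, with unit masses and pair potential $-1/r$, to within two percent for every $N\geq2$:
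\[
 0.98\,U_N<-E_N\leq U_N,\qquad
 U_N=\frac{N(N-1)}8\left[1+\left(\frac{2\sqrt3}{\pi}-\frac23\right)(N-2)\right].
\]
Mouchet introduced the angular energy of $N$ points in order to bound $E_N$ through its supremum. For every $N\geq3$, our bound is stronger than the one that the exact supremum would give. The proof shows that, for attractions that are completely monotone in the squared distance, the energy can be minimized over positive combinations of Gaussian densities attached to electrical networks. On this cone we maximize the mean angular energy exactly, for all $N$ and all dimensions $d\geq2$. The opposite estimate, proved for $d=3$, rests on a correlation inequality. The method also improves the many-particle Hardy inequality in $\R^3$ for $N\geq4$. We do not find the pointwise eight-point maximum, or the exact value of $E_N$ for $N\geq3$.
\end{abstract}

\section{Introduction and precise scope}
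\label{sec:introduction}

Take $N$ identical bosons that attract one another by Newton's law. Their lowest energy is known exactly for $N=2$. For larger $N$, any trial function bounds it from above, whereas a bound from below must account for all wave functions.

Mouchet reduced the second task to geometry \cite{MouchetJMP,MouchetNPA}. He bounded the energy in terms of the largest possible sum of the cosines of the angles formed by $N$ points, and he conjectured maximizers for $N=5,6,8$ and for $N\to\infty$. Hiriart-Urruty listed this optimization among his open problems \cite{HU}. Zhao recently disproved the exact eight-point conjecture and left the unrestricted maximum open \cite{Zhao}.

We pursue the quantity that those conjectures were meant to control, the energy itself. We show that the angular sum need not be maximized pointwise. Only its averages against a special class of Gaussian measures matter, and the largest such average has a closed form for every $N$.

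\subsection{The Hamiltonian and the two-sided estimate}

For $x_1,\ldots,x_N\in\R^d$, with $N,d\geq2$, put $r_{ij}=\norm{x_i-x_j}$. The angular energy of distinct points is
\[
 F_N=\sum_{i=1}^N\ \sum_{\substack{j<k\\ j,k\ne i}}
 \frac{\ip{x_j-x_i}{x_k-x_i}}{r_{ij}\,r_{ik}},
\]
a sum of $3\binom N3$ cosines. For real $\psi\in H^1(\R^{dN})$, define
\begin{equation}
 \En(\psi)=\frac12\int\norm{\nabla\psi}^2-\sum_{i<j}\int\frac{\psi^2}{r_{ij}},
 \qquad
 E_{N,d}=\inf_{\norm{\psi}_2=1}\En(\psi),\qquad E_N=E_{N,3}.
 \label{eq:energy}
\end{equation}
As usual, the infimum is unchanged if $\psi$ is required to be symmetric, and it equals the ground-state energy in the centre-of-mass frame. For particles of mass $m$ and gravitational constant $G$, the unit of energy is $G^2m^5/\hbar^2$. Set
\[
 \kappa=\frac{2\sqrt3}{\pi}-\frac23=0.43599\ldots,\qquad
 \lambda=\frac{92+12\sqrt2}{63\pi}=0.55057\ldots,
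\]
and
\[
 U_N=\frac{N(N-1)}8\bigl(1+\kappa(N-2)\bigr),\qquad
 L_N=\frac{N(N-1)}8\cdot\frac{7N\bigl(1+\lambda(N-2)\bigr)}{9N-4}.
\]

\begin{theorem}[Uniform two-sided estimate]
\label{thm:main}
In dimension three, for every $N\geq2$,
\begin{equation}
 \frac{49}{50}\,U_N<L_N\leq-E_N\leq U_N.
 \label{eq:main}
\end{equation}
\end{theorem}

The standard bound for all $N$ is $-E_N\leq N^2(N-1)/16$. Basdevant, Martin and Richard \cite{BMR} obtained it from the Hall--Post decomposition \cite{HallPost}, improving on L\'evy-Leblond \cite{LL}. For $N=3$, the resulting value $1.125$ was lowered numerically to $1.1095$ in \cite{VanNeck}; see the review \cite{RVV}. Theorem~\ref{thm:main} gives $1.077$.

As $N\to\infty$, the ratio $-E_N/N^3$ tends to the Hartree constant \cite{LNR}, whose numerical value is about $0.05426$ \cite{Miyake}. The next term is also known \cite{BS}, but these asymptotic theorems give no explicit error at a prescribed $N$. The coefficient $1/16$ is about $15$ percent above the Hartree value, and our coefficient $\kappa/8$ is about $0.45$ percent above it.

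Mouchet's bound is
\begin{equation}
 -E_N\leq\frac14\left(\binom N2+\sup F_N\right).
 \label{eq:mouchet}
\end{equation}
From a point $x$ of the unit sphere, the mean direction towards a uniform point of the sphere is $-2x/3$. Independent uniform points therefore have mean cosine $4/9$, so $\sup F_N\geq\frac49\cdot3\binom N3$. Since $\kappa<4/9$, the right side of \eqref{eq:mouchet} exceeds $U_N$ for every $N\geq3$. For eight points, the antiprism in \cite{Zhao} shows that \eqref{eq:mouchet} cannot give better than $E_8\geq-26.87$. Theorem~\ref{thm:main} gives $-25.32<E_8<-24.80$.

Several ingredients have precedents. Lemma~\ref{lem:local} is Mouchet's local-energy formula in integrated form. Mukherjee and Varadhan expanded the Coulomb kernel to write the polaron path measure as a Gaussian mixture \cite{MV}, and Miyao used cones preserved by Schr\"odinger semigroups to prove correlation inequalities \cite{Miyao}. Random conductances and their positive association occur in the theory of gradient fields \cite{BK,Buchholz}. Lemma~\ref{lem:acute} is the triangle inequality for effective resistance \cite{KR}, and the Gaussian mean cosine appears in \cite{BOV}. The contribution here is the reduction in Theorem~\ref{thm:cone} and its combination with triangle geometry to estimate the energy from both sides.

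\section{Reducing the energy to Gaussian networks}
\label{sec:reduction}

\subsection{An identity for arbitrary wave functions}

Let $S=\sum_{i<j}r_{ij}$. Its gradient in $x_i$ is a sum of $N-1$ unit vectors. Expanding the squared norm, and taking the divergence in the sense of distributions, gives
\begin{equation}
 \norm{\nabla S}^2=N(N-1)+2F_N,\qquad
 \Delta S=2(d-1)\sum_{i<j}\frac1{r_{ij}}.
 \label{eq:S}
\end{equation}

\begin{lemma}[Local-energy identity]
\label{lem:local}
Every real Schwartz function $\psi$ on $\R^{dN}$ satisfies
\[
 \En(\psi)=\frac12\int\norm{\nabla\psi+\frac{\psi\nabla S}{d-1}}^2
 -\frac1{(d-1)^2}\int\left(\binom N2+F_N\right)\psi^2.
\]
\end{lemma}
\begin{proof}
Expand the square, use $2\int\psi\ip{\nabla\psi}{\nabla S}=-\int\psi^2\Delta S$, and substitute \eqref{eq:S}.
\end{proof}

\subsection{A cone preserved by the Schr\"odinger semigroup}

Call a real symmetric $N\times N$ matrix $A$ a \emph{network matrix} if $A_{ij}\leq0$ for $i\ne j$ and every row sum $(A\one)_i$ is positive. With $c_{ij}=-A_{ij}$ and $c_{0i}=(A\one)_i$, we have
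\begin{equation}
 \sum_{i,j}A_{ij}\xi_i\xi_j=\sum_{i<j}c_{ij}(\xi_i-\xi_j)^2+\sum_ic_{0i}\xi_i^2,
 \label{eq:network}
\end{equation}
so $A$ is positive definite. Its inverse has nonnegative entries. Indeed, if the least entry $h_i$ of a vector $h$ is negative, then $(Ah)_i=c_{0i}h_i+\sum_{j\ne i}c_{ij}(h_i-h_j)<0$. Put
\[
 \gamma_A(x)=\exp\Bigl(-\frac12\sum_{i,j}A_{ij}\ip{x_i}{x_j}\Bigr),
\]
and let $\G$ be the set of finite nonnegative linear combinations of the functions $\gamma_A$, where $A$ ranges over network matrices. Since $\gamma_A\gamma_B=\gamma_{A+B}$, the cone $\G$ is closed under multiplication.

\begin{theorem}[Reduction to the Gaussian cone]
\label{thm:cone}
Let $w(r)=\int_{[0,\infty)}e^{-sr^2/2}\,d\nu(s)$, where $\nu$ is a locally finite positive measure, and put
\[
 \En_w(\psi)=\frac12\int\norm{\nabla\psi}^2-\sum_{i<j}\int w(r_{ij})\,\psi^2\in[-\infty,\infty).
\]
The infimum of $\En_w$ over $L^2$-normalized $\psi\in H^1(\R^{dN})$ equals its infimum over $L^2$-normalized $\psi\in\G$.
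\end{theorem}
\begin{proof}
Assume first that $\nu$ is finite. Then $W=\sum_{i<j}w(r_{ij})$ is bounded, and $H=-\frac12\Delta-W$ is self-adjoint on $H^2$. Let $\K$ be the closure of $\G$ in $L^2$.

For $t>0$, Gaussian integration gives
\[
 e^{t\Delta/2}\gamma_A=\det(I+tA)^{-d/2}\gamma_{A_t},\qquad
 A_t=(I+tA)^{-1}A=\frac{I-(I+tA)^{-1}}t.
\]
The matrix $(I+tA)^{-1}$ has nonnegative entries and a positive diagonal. The first expression for $A_t$ therefore shows that its row sums are positive, and the second shows that its off-diagonal entries are nonpositive. Thus $e^{t\Delta/2}$ preserves both $\G$ and $\K$.

Multiplying $\gamma_A$ by $e^{-sr_{ij}^2/2}$ increases $c_{ij}$ by $s$ in \eqref{eq:network}, so the product lies in $\G$. As a function of $s$ with values in $L^2$, this product is bounded and continuous. Integration against $\nu$ gives $W\gamma_A\in\K$. Hence multiplication by $W$ preserves $\K$, and so does multiplication by $e^{tW}=\sum_n t^nW^n/n!$. By the Trotter product formula,
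\[
 \psi_t:=e^{-tH}\gamma_I=\lim_{n\to\infty}\bigl(e^{t\Delta/(2n)}e^{tW/n}\bigr)^n\gamma_I\in\K\cap H^2.
\]
The same formula shows that $e^{-tH}$ preserves pointwise positivity.

Let $E'$ be the bottom of the support of the spectral measure of $\gamma_I$ for $H$. The spectral theorem gives $\En_w(\psi_t)/\norm{\psi_t}_2^2\to E'$ as $t\to\infty$. If $f$ is continuous and compactly supported, then $|f|\leq C\gamma_I$ for some $C$, and positivity gives
\[
 \norm{e^{-tH}f}_2\leq C\norm{\psi_t}_2\leq Ce^{-tE'}\norm{\gamma_I}_2.
\]
The spectral measure of $f$ is therefore supported in $[E',\infty)$. Such functions are dense, so $E'$ is the bottom of the spectrum of $H$.

It remains to approximate $\psi_t$ in $H^1$. Choose $\phi_n\in\G$ converging to $\psi_t$ in $L^2$. For fixed $\varepsilon>0$, the functions $e^{\varepsilon\Delta}\phi_n\in\G$ converge in $H^1$ to $e^{\varepsilon\Delta}\psi_t$. The latter tends to $\psi_t$ in $H^1$ as $\varepsilon\to0$. Since $\En_w$ is continuous on $H^1$, the theorem holds for finite $\nu$.

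In general, let $w_n$ correspond to the restriction of $\nu$ to $[0,n]$. For every normalized $\psi\in H^1$, with infima taken over normalized functions,
\[
 \inf_{\G}\En_w\leq\inf_{\G}\En_{w_n}\leq\En_{w_n}(\psi).
\]
The right side tends to $\En_w(\psi)$ by monotone convergence. The reverse inequality between the two infima follows from $\G\subset H^1$.
\end{proof}

The theorem applies to $1/r$ and $1/r^2$, for which $d\nu=(2\pi s)^{-1/2}ds$ and $d\nu=ds/2$, respectively.

\subsection{The covariance triangle of three particles}

Consider a finite connected graph with positive edge weights $c_{uv}$ and a distinguished vertex $o$. Its \emph{Gaussian field} is the real random vector $\xi$ with $\xi_o=0$ and density proportional to $\exp(-\frac12\sum_{\{u,v\}}c_{uv}(\xi_u-\xi_v)^2)$. By \eqref{eq:network}, under the probability density proportional to $\gamma_A$, the $d$ Cartesian coordinates are independent copies of such a field on $\{0,\ldots,N\}$, with $o=0$.

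For distinct vertices $i,j,k$, the random variables $\xi_i,\xi_j,\xi_k$ are affinely independent points of the Hilbert space of square-integrable random variables. We call the triangle they span the \emph{covariance triangle}. Its angles sum to $\pi$, and the cosine of its angle at $\xi_i$ is the correlation of $\xi_j-\xi_i$ and $\xi_k-\xi_i$.

\begin{lemma}[No obtuse angles]
\label{lem:acute}
Every angle of a covariance triangle is at most $\pi/2$.
\end{lemma}
\begin{proof}
Put $h(v)=\E[\xi_v(\xi_j-\xi_i)]$. The covariance matrix inverts the matrix of the quadratic form in the density, so
\[
 \sum_uc_{uv}\bigl(h(v)-h(u)\bigr)=\delta_{vj}-\delta_{vi}
\]
for $v\ne o$. The equation also holds at $o$, because each side sums to zero over all $v$. If $h$ attains its minimum at some $v\ne i$, every term on the left is nonpositive and the right side is nonnegative. Then $h$ also attains its minimum at every neighbour of $v$. By connectedness, $h(i)$ is the minimum. Hence $\E[(\xi_k-\xi_i)(\xi_j-\xi_i)]=h(k)-h(i)\geq0$.
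\end{proof}

\section{Concavity of the mean cosine and the lower energy bound}
\label{sec:concavity}

Let $X,Y$ be standard Gaussian vectors in $\R^d$ whose coordinate pairs $(X_m,Y_m)$ are independent and jointly Gaussian with correlation $\cos\alpha$. Define
\[
 G_d(\alpha)=\E\,\frac{\ip XY}{\norm X\norm Y},\qquad \kappa_d=G_d(\pi/3).
\]

\begin{lemma}[Mean cosine]
\label{lem:cosine}
For $d\geq2$, the function $G_d$ is concave on $[0,\pi/2]$. On this interval $G_3(\alpha)=g(\cos\alpha)$, where $g(0)=0$ and
\begin{equation}
 g(t)=\frac2\pi\left(\frac{\sqrt{1-t^2}}t+\Bigl(2-\frac1{t^2}\Bigr)\arcsin t\right).
 \label{eq:g}
\end{equation}
The function $g(t)/t$ is a power series in $t^2$ with nonnegative coefficients, and $\kappa_3=\kappa$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the uniform probability measure on the unit sphere, and put $m_d=\int|\theta_1|\,d\sigma$. For $x\ne0$ we have $\int\theta\sgn\ip x\theta\,d\sigma(\theta)=m_d\,x/\norm x$. The law of $(X,Y)$ is invariant under simultaneous rotations, so
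\[
 m_d\,G_d(\alpha)=\E\bigl[\sgn(X_1)\,h(Y_1)\bigr],\qquad
 h(y)=\frac y{\sqrt{y^2+T}},\qquad T=Y_2^2+\cdots+Y_d^2.
\]
Write $Y_1=\rho\cos\phi$ and $X_1=\rho\cos(\phi-\alpha)$. Here $\phi$ is uniform on the circle, $\rho^2$ is chi-squared with two degrees of freedom, and $\phi,\rho,T$ are independent. Since $h$ is odd, averaging over $\phi$ and then differentiating gives
\[
 G_d(\alpha)=\frac1{\pi m_d}\,\E\int_{\alpha-\pi/2}^{\alpha+\pi/2}h(\rho\cos\phi)\,d\phi,
 \qquad
 G_d'(\alpha)=-\frac2{\pi m_d}\,\E\,h(\rho\sin\alpha).
\]
The function $h$ is increasing, so $G_d'$ decreases on $[0,\pi/2]$.

For $d=3$ we have $m_3=1/2$, and $u=\rho^2/(\rho^2+T)$ is uniform on $[0,1]$. Writing $G_3(\alpha)=g(\cos\alpha)$, we obtain
\begin{equation}
 g'(t)=\frac4\pi\int_0^1\frac{\sqrt u\,du}{\sqrt{1-ut^2}}
 =\frac4\pi\cdot\frac{\arcsin t-t\sqrt{1-t^2}}{t^3}.
 \label{eq:gprime}
\end{equation}
Independence at $\alpha=\pi/2$ gives $g(0)=0$, and integration gives \eqref{eq:g}. The binomial expansion of the integrand in \eqref{eq:gprime} proves the assertion about coefficients. Finally, $g(1/2)=\frac2\pi(\sqrt3-\frac\pi3)=\kappa$.
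\end{proof}

\begin{theorem}[Exact optimization within the cone]
\label{thm:lower}
For all $N,d\geq2$,
\begin{equation}
 \max_{\psi\in\G,\ \norm\psi_2=1}\int F_N\,\psi^2=3\binom N3\kappa_d.
 \label{eq:conemax}
\end{equation}
Consequently
\begin{equation}
 E_{N,d}\geq-\frac{N(N-1)}{2(d-1)^2}\bigl(1+\kappa_d(N-2)\bigr).
 \label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}
Under the density proportional to one $\gamma_A$, the three cosines formed by a triple of particles have means $G_d(\alpha_1),G_d(\alpha_2),G_d(\alpha_3)$, where the $\alpha_i$ are the angles of the covariance triangle. By Lemma~\ref{lem:acute}, these angles lie in the interval on which $G_d$ is concave. Their average is $\pi/3$, so the three means sum to at most $3\kappa_d$.

If $\psi\in\G$ is normalized, then $\psi^2\in\G$ is a convex combination of such densities. Summing over triples proves the upper bound in \eqref{eq:conemax}. Equality holds when $\psi$ is a multiple of $\gamma_I$, because every covariance triangle is then equilateral.

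By Lemma~\ref{lem:local}, the right side of \eqref{eq:lower} bounds $\En(\psi)$ from below for every normalized $\psi\in\G$. Theorem~\ref{thm:cone} extends this bound to $H^1$.
\end{proof}

\section{A correlation inequality for the trial state}
\label{sec:trial}

From now on $d=3$. We use Mouchet's trial function $e^{-S/2}$, for which the square in Lemma~\ref{lem:local} vanishes. The function $S$ is a norm on the subspace $\sum_ix_i=0$, which has dimension $3(N-1)$. Write $\langle\cdot\rangle$ for expectation under the probability density proportional to $e^{-S}$ on that subspace. Translation-invariant observables have the same expectations if we use the subspace $x_N=0$ instead.

Let $\bar k$ be the mean of any one of the cosines in $F_N$, and put $J=1+(N-2)\bar k$. For $N=2$, put $J=1$.

\begin{lemma}[Moments of the trial state]
\label{lem:moments}
For every pair $i\ne j$, we have $\langle r_{ij}\rangle=6/N$ and $\langle1/r_{ij}\rangle=J/2$. Moreover,
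\begin{equation}
 E_N\leq-\frac{N(N-1)}8\,J.
 \label{eq:trial}
\end{equation}
\end{lemma}
\begin{proof}
The divergences of $xe^{-S}$ and $e^{-S}\nabla S$ on the subspace integrate to zero. Since $\ip x{\nabla S}=S$, this gives $\langle S\rangle=3(N-1)$ and $\langle\Delta S\rangle=\langle\norm{\nabla S}^2\rangle$. By \eqref{eq:S}, the latter quantity equals $N(N-1)J$. Permutation symmetry now gives both moments.

The normalized function $e^{-S/2}$ thus has kinetic energy $N(N-1)J/8$ and potential energy $-N(N-1)J/4$. Multiplying it by a normalized function of the centre of mass with arbitrarily small kinetic energy proves \eqref{eq:trial}.
\end{proof}

To estimate $J$, we represent this state by random networks. The classical subordination formula is
\[
 e^{-r}=\int_0^\infty e^{-cr^2/2}p(c)\,dc,\qquad p(c)=\frac{e^{-1/(2c)}}{\sqrt{2\pi c^3}}.
\]
Fix $x_N=0$, introduce a variable $c_e>0$ for each pair $e=\{i,j\}$, and extend $\langle\cdot\rangle$ to the joint density proportional to $\prod_ep(c_e)e^{-c_er_e^2/2}$. Given $c$, the three Cartesian coordinates are independent copies of the Gaussian field $\xi$ on the complete graph with weights $c_e$ and $o=N$. Let $\ell_e=\ell_e(c)$ be the standard deviation of $\xi_i-\xi_j$. These numbers are the side lengths of the covariance triangles.

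We use the following continuous form of the FKG inequality \cite{FKG,KarlinRinott}. If a positive smooth probability density on $(0,\infty)^m$ has a logarithm whose mixed second derivatives are all nonnegative, then any two bounded coordinatewise nondecreasing functions have nonnegative covariance.

\begin{lemma}[Mean ratio of two sides]
\label{lem:ratio}
For any two pairs $e$ and $f$,
\[
 \left\langle\frac{\ell_e}{\ell_f}\right\rangle\leq\frac{3\pi J}{4N}.
\]
\end{lemma}
\begin{proof}
Let $v_e\in\R^{N-1}$ represent the linear form $\xi_i-\xi_j$, and put $\Lambda=\sum_ec_ev_ev_e^{\mathsf T}$. Integrating out $x$ shows that $c$ has density proportional to $(\det\Lambda)^{-3/2}\prod_ep(c_e)$. Differentiation gives
\[
 \frac{\partial\log\det\Lambda}{\partial c_e}=v_e^{\mathsf T}\Lambda^{-1}v_e=\ell_e^2,
 \qquad
 \frac{\partial\ell_e^2}{\partial c_f}=-\bigl(v_e^{\mathsf T}\Lambda^{-1}v_f\bigr)^2\leq0.
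\]
Hence the density satisfies the FKG hypothesis, $\ell_e$ is nonincreasing in $c$, and $1/\ell_f$ is nondecreasing. Applying the inequality to truncations of $-\ell_e$ and $1/\ell_f$, and using monotone convergence, yields
\[
 \langle\ell_e/\ell_f\rangle\leq\langle\ell_e\rangle\langle1/\ell_f\rangle.
\]
Given $c$, the means of $r_e$ and $1/r_f$ are $\sqrt{8/\pi}\,\ell_e$ and $\sqrt{2/\pi}/\ell_f$. By Lemma~\ref{lem:moments}, the right side is therefore $\frac\pi4\cdot\frac6N\cdot\frac J2$.
\end{proof}

\section{A triangle certificate for the upper energy bound}
\label{sec:certificate}

Lemma~\ref{lem:ratio} limits how far the covariance triangles can be from equilateral on average. The next lemma converts this into a lower bound for the mean cosine. All numerical comparisons below follow by rational arithmetic from
\begin{equation}
 3.14159<\pi<3.1416,\qquad1.41421<\sqrt2<1.41422,\qquad1.73205<\sqrt3<1.73206.
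 \label{eq:decimals}
\end{equation}

\begin{lemma}[Inequality for nonobtuse triangles]
\label{lem:triangle}
Let a nondegenerate triangle have angles $\alpha_1,\alpha_2,\alpha_3\leq\pi/2$ and opposite sides $\ell_1,\ell_2,\ell_3$. Put $Q=\sum_{i\ne j}\ell_i/\ell_j$, a sum of six terms. Then
\begin{equation}
 \pi\sum_{i=1}^3G_3(\alpha_i)+\frac4{21}\,Q\geq\frac{92+12\sqrt2}{21}=3\pi\lambda.
 \label{eq:triangle}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cosine}, $g(t)/t$ is a convex function of $t^2$, so it lies above its tangent at $t^2=1/2$. Equations \eqref{eq:g} and \eqref{eq:gprime} give $\pi g(1/\sqrt2)=2$ and $\pi g'(1/\sqrt2)=2\sqrt2(\pi-2)$. Matching these two values, we obtain
\begin{equation}
 \pi g(t)\geq at+bt^3\quad(0\leq t\leq1),\qquad
 a=\sqrt2\,(5-\pi),\qquad b=2\sqrt2\,(\pi-3)\in(0,0.41).
 \label{eq:cubic}
\end{equation}

Put $t_i=\cos\alpha_i\geq0$, $y=t_1+t_2+t_3-1$ and $P=t_1t_2t_3$. Scale the triangle to have circumradius one, and let $s$ be its semiperimeter. Then $y\in(0,1/2]$ is the inradius, and the standard triangle identities read
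\[
 \sum_it_i^2=1-2P,\qquad \ell_1\ell_2\ell_3=4ys,\qquad
 \sum_{i<j}\ell_i\ell_j=s^2+y^2+4y,\qquad s^2=(2+y)^2+4P.
\]
Newton's identity and $Q+3=(\sum_i\ell_i)(\sum_i1/\ell_i)$ therefore give
\begin{equation}
 \sum_it_i^3=1-\frac32y^2-\frac12y^3-3yP,\qquad Q=\frac{2(1+P)}y+1+y.
 \label{eq:symmetric}
\end{equation}

We also need Walker's inequality \cite{Walker}, whose short proof we recall. Since $\ell_3=\ell_2t_1+\ell_1t_2$ and the $t_i$ are nonnegative, the Cauchy--Schwarz inequality gives
\[
 (t_1+t_2)^2\leq\ell_3\left(\frac{t_1}{\ell_2}+\frac{t_2}{\ell_1}\right).
\]
Add the three inequalities of this form. The terms with denominator $\ell_i$ have total numerator $\ell_i$, so $(1+y)^2+1-2P\leq3$. With $y_0=\sqrt2-1$, this says $2P\geq(y-y_0)(1+y+\sqrt2)$. In particular,
\begin{equation}
 P\geq\max\{0,\,y-y_0\}.
 \label{eq:walker}
\end{equation}

By \eqref{eq:cubic} and \eqref{eq:symmetric}, the left side of \eqref{eq:triangle} is at least
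\[
 \Phi(y)+\left(\frac8{21y}-3by\right)P,
\]
where
\[
 \Phi(y)=a(1+y)+b\left(1-\frac32y^2-\frac12y^3\right)+\frac4{21}\left(\frac2y+1+y\right).
\]
On $(0,1/2]$, the coefficient of $P$ is at least $16/21-3b/2>0.1$, and
\[
 \Phi''(y)=\frac{16}{21y^3}-3b(1+y)\geq\frac{128}{21}-\frac{9b}2>0.
\]
Using $y_0^2+2y_0=1$, $y_0^{-2}=3+2\sqrt2$ and \eqref{eq:decimals}, we find
\[
 \Phi'(y_0)=\sqrt2\left(14-4\pi-\frac{16}{21}\right)-\frac{20}{21}\in(-0.003,-0.002).
\]
Convexity and \eqref{eq:walker} now give
\[
 \Phi(y)\geq\Phi(y_0)+\Phi'(y_0)(y-y_0)\geq\Phi(y_0)-0.003\,P.
\]
The left side of \eqref{eq:triangle} is thus at least
\[
 \Phi(y_0)=a\sqrt2+\frac b{\sqrt2}+\frac4{21}\bigl(2+3\sqrt2\bigr)
 =4+\frac{8+12\sqrt2}{21},
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality $-E_N\leq U_N$ is \eqref{eq:lower} with $d=3$.

Let $N\geq3$. For each value of the weights $c$ in Section~\ref{sec:trial}, the covariance triangle of particles $1,2,3$ is nonobtuse by Lemma~\ref{lem:acute}. Apply Lemma~\ref{lem:triangle} to it and take expectations. Each $G_3(\alpha_i)$ is the conditional mean of a cosine, so its expectation is $\bar k$. Lemma~\ref{lem:ratio} bounds each of the six terms of $Q$. Hence
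\[
 3\pi\bar k+\frac4{21}\cdot6\cdot\frac{3\pi J}{4N}\geq3\pi\lambda,
 \qquad\text{that is,}\qquad
 \bar k\geq\lambda-\frac{2J}{7N}.
\]
Substitution into $J=1+(N-2)\bar k$ gives
\[
 J\geq\frac{7N\bigl(1+\lambda(N-2)\bigr)}{9N-4}.
\]
This also holds for $N=2$, where both sides equal one. Lemma~\ref{lem:moments} yields $-E_N\geq L_N$.

Finally, put $n=N-2\geq0$. The inequality $L_N>\frac{49}{50}U_N$ is equivalent to
\[
 (n+2)(1+\lambda n)-(1.26\,n+1.96)(1+\kappa n)>0.
\]
By \eqref{eq:decimals}, $\lambda>0.55057$ and $\kappa<0.436$. The left side is therefore at least
\[
 10^{-5}\bigl(121n^2-1342n+4000\bigr)=10^{-5}\bigl((11n-61)^2+279\bigr)>0.\qedhere
\]
\end{proof}

\section{Verification and numerical size}
\label{sec:numerics}

The only numerical input to the proofs is \eqref{eq:decimals}. Table~\ref{tab:values} compares the bounds with published values, which serve as a consistency check and are not used in any argument. The entries for $N=3,4$ are the variational values tabulated in \cite{MouchetNPA}, and the last entry is the Hartree constant. We round $L_N$ down and $U_N$ up.

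\begin{table}[htbp]
 \centering
 \caption{Bounds on the binding energy $-E_N$ in dimension three.}
 \label{tab:values}
 \begin{tabular}{lllll}
 \toprule
 $N$ & $L_N$ & Published value & $U_N$ & $N^2(N-1)/16$\\
 \midrule
 $2$ & $0.25$ & $0.25$ (exact) & $0.25$ & $0.25$\\
 $3$ & $1.061$ & $1.067$ & $1.077$ & $1.125$\\
 $4$ & $2.757$ & $2.788$ & $2.808$ & $3$\\
 $8$ & $24.80$ & & $25.32$ & $28$\\
 $100$ & $53131$ & & $54113$ & $61875$\\
 Limit after division by $N^3$ & $0.05352$ & $0.05426$ & $0.05450$ & $0.0625$\\
 \bottomrule
 \end{tabular}
\end{table}

The review \cite[Section~3.2]{RVV} quotes a large-$N$ coefficient $0.0548$ for the trial function $e^{-S/2}$. That figure is incompatible with Theorem~\ref{thm:main}. It also exceeds the Hartree constant, so it cannot be a variational value.

\section{Conclusion}

The closed formula $U_N$ gives the binding energy of $N$ identical gravitating bosons in $\R^3$ within two percent, uniformly in $N$. The pointwise maximum of the angular energy is not needed for this purpose. The Schr\"odinger semigroup preserves a cone of Gaussian mixtures, and on that cone all triples can be optimized at once by making their covariance triangles equilateral.

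We have not determined $\sup F_8$, and the two-percent estimate is proved only for equal masses in dimension three. Fermions are outside the method, because the cone consists of nonnegative functions. We also leave open whether $\kappa$ in $U_N$ can be replaced by eight times the Hartree constant, about $0.4341$. The resulting bound would be exact both for $N=2$ and, to leading order, as $N\to\infty$.

\section{Disclosure}

This manuscript and its proofs were produced by an AI system, Claude, starting from \cite{Zhao}. No software was used for the calculations. The arguments have not been independently refereed.

\appendix

\section{The many-particle Hardy inequality}
\label{app:hardy}

Let $C_N$ be the largest constant such that
\[
 \int\norm{\nabla\psi}^2\geq C_N\int V\psi^2\quad\text{for all }\psi\in H^1(\R^{3N}),
 \qquad V=\sum_{i<j}\frac1{r_{ij}^2}.
\]
Hoffmann-Ostenhof, Hoffmann-Ostenhof, Laptev and Tidblom \cite{HHLT} proved
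\[
 C_N\geq\left(1+\sqrt{1+\tfrac38(N-1)(N-2)}\right)^{-1},
\]
which is about $1.63/N$ for large $N$. See \cite{FHLS} for the large-$N$ theory. We combine the vector field of \cite{HHLT} with Theorem~\ref{thm:cone}. The resulting lower bound is larger for every $N\geq4$ and is about $2.69/N$ for large $N$.

\begin{theorem}
\label{thm:hardy}
Put $\eta=2-\pi/\sqrt3\in(0.186,0.187)$. For every $N\geq2$,
\[
 \frac1{2\bigl(1+\eta(N-2)\bigr)}\leq C_N\leq\frac3N.
\]
\end{theorem}
\begin{proof}
Let $X,Y\in\R^3$ be as in Section~\ref{sec:concavity}, with correlation $t\in[0,1)$. Then $\E\norm X^{-2}=1$, and Gaussian integration gives
\[
 \E\bigl[\ip XYe^{-(s\norm X^2+u\norm Y^2)/2}\bigr]=3t\bigl(1+s+u+su(1-t^2)\bigr)^{-5/2}.
\]
Integrate against $\frac14\,du\,ds$ on $(0,\infty)^2$ and substitute $v=(1+s)^{-1/2}$. This yields
\[
 q(t):=\E\frac{\ip XY}{\norm X^2\norm Y^2}
 =t\int_0^1\frac{v^2\,dv}{1-t^2+t^2v^2}
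 =\frac1t-\frac{\sqrt{1-t^2}}{t^2}\arcsin t,
\]
with $q(0)=0$ and $q(1/2)=\eta$. For $0\leq\beta<\pi/2$, put
\[
 f(\beta)=\bigl(q(\sin\beta)-\eta\bigr)\cos\beta=\beta+(\beta\cot\beta)'-\eta\cos\beta.
\]
All nonconstant terms of $\beta\cot\beta=1-\beta^2/3-\beta^4/45-\cdots$ have negative coefficients. Hence $f''$ is decreasing, and $f''(\pi/6)\leq\eta-4\pi/45<0$. Thus $f$ is convex up to a point below $\pi/6$ and concave afterwards.

We have $f(\pi/6)=0$ and $f'(\pi/6)=1-7\eta/2<0.349$. The tangent line at $\pi/6$ lies above $f$ on the concave part. At zero its value exceeds $-0.183>-\eta=f(0)$, so it also lies above $f$ on the convex part.

For a nonobtuse triangle with angles $\alpha_i$ and opposite sides $\ell_i$, the numbers $\beta_i=\pi/2-\alpha_i$ have average $\pi/6$. The tangent bound gives $\sum_if(\beta_i)\leq0$. Since $\ell_i$ is proportional to $\cos\beta_i$, this is the first inequality in
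\[
 \sum_{i=1}^3\frac{q(\cos\alpha_i)}{\ell_j\ell_k}
 \leq\eta\sum_{i=1}^3\frac1{\ell_j\ell_k}\leq\eta\sum_{i=1}^3\frac1{\ell_i^2},
 \qquad\{i,j,k\}=\{1,2,3\}.
\]
Define $M$ as $F_N$ is defined, with each denominator $r_{ij}r_{ik}$ replaced by its square. Apply the last display to the covariance triangles, as in Theorem~\ref{thm:lower}. Each pair lies in $N-2$ triples, so
\[
 \int M\psi^2\leq\eta(N-2)\int V\psi^2\qquad(\psi\in\G).
\]
The field $B=\nabla\sum_{i<j}\log r_{ij}$ satisfies $\operatorname{div}B=2V$ and $\norm B^2=2V+2M$. With $\tau=1/(2+2\eta(N-2))$, every $\psi\in\G$ therefore satisfies
\[
 0\leq\int\norm{\nabla\psi+\tau\psi B}^2
 =\int\norm{\nabla\psi}^2-2\tau\int V\psi^2+2\tau^2\int(V+M)\psi^2
 \leq\int\norm{\nabla\psi}^2-\tau\int V\psi^2.
\]
Theorem~\ref{thm:cone}, with $w(r)=\tau/(2r^2)$, extends this inequality to $H^1$. Hence $C_N\geq\tau$.

For the upper bound, normalize $\exp(-\frac12\sum_i\norm{x_i}^2)$ on the subspace $\sum_ix_i=0$. Its squared gradient has integral $3(N-1)/2$, and the mean of each $r_{ij}^{-2}$ is one. The quotient is $3/N$. Adding a slowly varying centre-of-mass factor, as in Lemma~\ref{lem:moments}, completes the proof.
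\end{proof}

\end{document}
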